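\documentclass[prl,onecolumn,amsfonts,amsmath]{revtex4}
\usepackage{amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pf}{\operatorname{Pf}}
\begin{document}

\title{Filtering Out Time-Reversal Symmetry: Level Statistics of Isotropic Disordered Wires under Incomplete Channel Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how uncontrolled channels change the local statistics of the transmission eigenvalues of a reciprocal disordered wire, in the isotropic model of Dorokhov, Mello, Pereyra and Kumar. The wire has $N\to\infty$ channels and conductance $G$, with $N^\kappa\le G\ll N$ for some $\kappa>0$, and fractions $m_1,m_2\ge\kappa$ of the input and output channels are controlled. We prove that, away from the spectral edges, the limiting statistics depend on the filter only through $(G^2/N)(1/m_1+1/m_2-2)$. They are those of the orthogonal ensemble if and only if this parameter vanishes, and those of the unitary ensemble if and only if it diverges. In between they follow the Pandey-Mehta crossover. Orthogonal statistics thus survive the loss of a finite fraction of the channels when $G^2\ll N$. We also solve the bulk crossover for a fixed number of lost channels in a wire of fixed optical thickness, and for a fixed number of lost inputs in reflection from an isotropic absorbing waveguide. In these two cases a single lost channel makes the level repulsion quadratic.
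\end{abstract}

\maketitle

A disordered sample that obeys reciprocity has a symmetric scattering matrix, and this symmetry leaves a mark on its transmission eigenvalues. Neighboring eigenvalues repel linearly, as in the Gaussian orthogonal ensemble (GOE), and not quadratically, as in the Gaussian unitary ensemble (GUE) \cite{beenakker97}. In an electronic conductor one passes from the first class to the second by applying a magnetic field. With light or microwaves reciprocity usually holds, and the individual eigenvalues can be extracted from a measured transmission matrix \cite{popoff10,shi12}. Such a measurement, however, hardly ever covers all the channels.

Goetschy and Stone \cite{goetschy13} described this situation by a filtered random matrix, and computed its eigenvalue density by free probability. The theory of the density has since been extended to more realistic media \cite{gaspard24}. Reference~\cite{goetschy13} also contains a statement of a different kind, supported by numerical evidence: filtering by itself drives a rapid transition from GOE to GUE statistics. A related expectation was formulated for lossy chaotic cavities by Simon and Moustakas \cite{simon06}. It is known that multiplication by a truncated unitary matrix preserves the Pfaffian form of a joint density of singular values \cite{kieburg16}. GUE statistics have also been proved for a macroscopic corner of a unitarily invariant matrix whose spectrum has a nondegenerate limit \cite{metcalfe13}. These results do not tell how many channels must be lost. Nor do they reach the diffusive limit, in which almost all transmission eigenvalues collapse to zero. Even with complete control we know of no proof of GOE statistics in a reciprocal wire: the determinantal solution of Ref.~\cite{beenakker93} needs broken time-reversal symmetry, and the solution of Ref.~\cite{caselle95} is expressed through spherical functions.

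Here we solve this problem for the Dorokhov-Mello-Pereyra-Kumar (DMPK) model \cite{dmpk,beenakker97}. A reciprocal wire with $N$ channels, length $L$ and mean free path $\ell$ has transmission matrix $t=V\,\mathrm{diag}(\sqrt{T_n})\,U$. The $T_n$ obey the DMPK equation with $\beta=1$, written as Eq.~(\ref{SDE}) below. The matrices $U$ and $V$ are Haar unitary, independent of each other and of the $T_n$. We set
\be
G=(N+1)\ell/L,\qquad s=N/G\simeq L/\ell .
\ee
The filtered matrix $\tilde t$ consists of $M_1=m_1N$ columns and $M_2=m_2N$ rows of $t$, chosen independently of the sample. The nonzero eigenvalues of $\tilde t^\dagger\tilde t$ are denoted by $\tilde T_n$.

All our limits belong to one family. Given a function $\Phi(q)$, define
\be
\label{SIJ}
S(r)=\frac{\sin\pi r}{\pi r},\qquad
I(r)=\int_0^1 q\,\Phi(q)\sin(\pi qr)\,dq,\qquad
J(r)=\int_1^\infty\frac{\sin(\pi qr)}{q\,\Phi(q)}\,dq .
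\ee
We write $\mathcal P[\Phi]$ for the point process of unit density with correlation functions
\be
\label{Pfaff}
R_n(r_1,\dots,r_n)=\Pf\begin{pmatrix} I(r_i-r_j)&S(r_i-r_j)\\ -S(r_i-r_j)&-J(r_i-r_j)\end{pmatrix}_{i,j=1}^n .
\ee
It is invariant under translations and reflections, and unchanged if $\Phi$ is multiplied by a constant. The bulk process of the GOE is $\mathcal P[1]$. The choice $\Phi=e^{\Lambda q^2}$ gives the crossover of Pandey and Mehta \cite{pandey83}, which describes a weak magnetic field. For $\Lambda=\infty$ we mean its limit, the bulk process of the GUE, in which $I=J=0$. Convergence of point processes always means convergence in law for the vague topology.

\smallskip
\textbf{Theorem 1.} \emph{Fix $\kappa>0$ and $0<T<1$. Let $N\to\infty$, with $G/N\to0$, $G\ge N^\kappa$ and $m_1,m_2\ge\kappa$. Suppose that}
\be
\label{Lambda}
\Lambda_N=\frac{\pi^2}{4(1-T)}\,\frac{G^2}{N}\left(\frac{1-m_1}{m_1}+\frac{1-m_2}{m_2}\right)
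\ee
\emph{tends to $\Lambda\in[0,\infty]$. Then the points $D\ln(m_1m_2T/\tilde T_n)$, where $D=G/(2\sqrt{1-T})$, converge to $\mathcal P[e^{\Lambda q^2}]$. In particular, the limit is that of the GOE if and only if $\Lambda_N\to0$, and that of the GUE if and only if $\Lambda_N\to\infty$.}
\smallskip

No average over $T$ is taken. When $G^2\gg N$, the symmetry class changes after the loss of about $(L/\ell)^2$ channels, which is a vanishing fraction of $N$. When $G^2\ll N$, the GOE statistics survive the loss of any fixed fraction smaller than one. The rapid transition of Ref.~\cite{goetschy13} is therefore confirmed in the first regime and absent in the second. The simulations reported there have $G^2/N\approx2$. For this value and $T=1/2$, Eq.~(\ref{Lambda}) reaches unity when four to five percent of the channels are lost on each side.

The form of $\Lambda_N$ has a simple heuristic explanation. On the eigenchannels that transmit, a filter acts as $m$ times the identity, plus complex Hermitian noise of relative variance $(1-m)/mN$. This variance has to be compared with the squared spacing $D^{-2}$. At fixed optical thickness the picture fails, because a single channel is no longer a weak perturbation. The crossover then proceeds in discrete steps, and it is common to a whole class of media.

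\smallskip
\textbf{Theorem 2.} \emph{Let $A$ be an $N\times N$ random matrix whose law is invariant under left and right multiplication by unitary matrices, and let $a_n$ be the eigenvalues of $A^\dagger A$. Fix $x>0$ and assume the following.}

\emph{(i) The resolvent $N^{-1}\Tr(x+i\eta/N-A^\dagger A)^{-1}$ tends in probability to a nonreal constant $g$, when first $N\to\infty$ and then $\eta\to\infty$.}

\emph{(ii) The points $Np\,(a_n-x)$, with $p=-\im g/\pi$, converge to $\mathcal P[1]$.}

\noindent\emph{Remove fixed numbers $k_1$ of columns and $k_2$ of rows. With the same scaling, the eigenvalues of $\tilde A^\dagger\tilde A$ then converge to $\mathcal P[\Phi]$, where}
\be
\label{Phik}
\Phi(q)=(q^2+\gamma^2)^{k},\qquad k=k_1+k_2,\qquad \gamma=\re g/\im g .
\ee
\emph{If $k_2=0$, unitary invariance of $A^\dagger A$ is sufficient.}
\smallskip

We prove (i) and (ii) for the two ensembles considered in Ref.~\cite{goetschy13}. The first is the wire with fixed $L/\ell$, at any bulk point. This means that $T=1/\cosh^2x_0$, where $x_0>0$ and $x_0=z_0+(L/\ell)\coth z_0$ for some $z_0$ with $0<\im z_0<\pi/2$. We find
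\be
\label{GammaWire}
|\gamma|=\frac{|(L/\ell)\tanh x_0+\re z_0-x_0|}{\im z_0},
\ee
which behaves as $2(L/\ell)\sqrt{1-T}/\pi$ for large $L/\ell$. The second is the reflection matrix of a semi-infinite absorbing waveguide \cite{absorbing}, with a fixed ratio $a$ of mean free path to absorption length, and with all outputs detected. Here $r^\dagger r$ is unitarily invariant. Its eigenvalues $R_n=\lambda_n/(1+\lambda_n)$ follow from the density $\propto\prod_{i<j}|\lambda_i-\lambda_j|\prod_ne^{-2a(N+1)\lambda_n}$ on $\lambda_n>0$. For $0<R<1/(1+a)$ we find
\be
\label{GammaAbs}
\gamma^2=\frac{R\,(1-2a-R)^2}{4a\,[1-(1+a)R]} .
\ee

The pair correlation of $\mathcal P[\Phi]$ is $R_2=1-S^2+IJ$. For $k\ge1$, and also for $0<\Lambda<\infty$, dominated convergence and integration by parts give
\be
\label{Asymptotics}
\lim_{r\to0}\frac{R_2(r)}{\pi^2r^2}=\frac13+\int_0^1q^2\Phi\,dq\int_1^\infty\frac{dq}{\Phi},
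\qquad
\lim_{r\to\infty}\pi^2r^2\,[1-R_2(r)]=1 .
\ee
The first limit shows that one lost channel changes the repulsion exponent. At $\gamma=0$ it equals $1/3+1/[(2k-1)(2k+3)]$, to be compared with $1/3$ for the GUE. The second limit has the GOE value for every $k$. Quadratic repulsion alone is thus no evidence of GUE statistics.

The proofs are given in the Supplementary Material. We first control the resolvent of the wire down to the level spacing (Sec.~\ref{SecLocal}). We then obtain GOE statistics with complete control, by reducing the last slice of the wire to a deformed Gaussian matrix (Sec.~\ref{SecGOE}). The removal of one channel acts on the local statistics in a way that depends only on $\gamma$, so it can be computed on a circle (Sec.~\ref{SecFixed}). Finally, an exact formula for ratios of characteristic polynomials (Sec.~\ref{SecSchur}) lets us remove any number of channels from both sides at once (Sec.~\ref{SecDiffusive}).

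In summary, the symmetry class seen in a filtered transmission matrix is decided by Eq.~(\ref{Lambda}) in the diffusive limit, and by Eq.~(\ref{Phik}) when the thickness and the number of lost channels are fixed. Both results rely on isotropy. They do not cover the spectral edges, the localized regime, or a vanishing fraction of controlled channels.

\bigskip
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

The letters $c,C$ denote positive constants independent of $N$, and $a\asymp b$ means $c\le a/b\le C$. Case (a) is the wire with fixed $L/\ell$, at a bulk point. Case (b) is the limit of Theorem 1. In both cases $T=1/\cosh^2x_0$ and $\ln N\le C\ln G$.

\section{Resolvent of a reciprocal wire down to the level spacing}
\label{SecLocal}

Write $T_i=1/\cosh^2x_i$, and let $u\in[0,1]$ be the fraction of the length. The DMPK equation describes the diffusion
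\be
\label{SDE}
dx_i=\frac{dB_i}{\sqrt G}+\frac1{2G}\Big[\sum_{j\ne i}\coth(x_i-x_j)+\coth2x_i\Big]du,\qquad x_i(0)=0 .
\ee
The indices run over $\pm1,\dots,\pm N$, with $x_{-i}=-x_i$ and $B_{-i}=-B_i$, and $B_1,\dots,B_N$ are independent Brownian motions. This is radial Brownian motion on $Sp(2N,\mathbb R)/U(N)$. The solution is unique, and $0<x_1<\dots<x_N$ for all $u>0$ \cite{schapira07}.

For $\eta=\im z\in(0,\pi/2)$, put
\be
f_u(z)=\frac1{2G}\sum_ic_i,\qquad c_i=\coth(x_i-z),\qquad c_i'=1-c_i^2 .
\ee
One has $|c_i|\le C/\eta$ and $|c_i'|=2\im c_i/\sin2\eta$. It\^o's formula and the identity $(c_i'-c_j')\coth(x_i-x_j)=-c_ic_j'-c_jc_i'$ give
\be
\label{Burgers}
df=f\,\partial_zf\,du-\frac1{4G^2}\sum_i(c_i+c_{-i})c_i'\,du+\frac1{2G^{3/2}}\sum_ic_i'\,dB_i .
\ee
The initial value is $f_0(z)=-s\coth z$. Without the last two terms, the solution would be
\be
\label{Char}
f^0_u(z)=f_0(z_0),\qquad z=z_0-uf_0(z_0).
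\ee

We use this solution on a domain $\mathcal U$ of pairs $(u,z)$, with $u\le1$ and $\eta>0$. In case (a), $\mathcal U$ is a small fixed neighborhood of $(1,x_0)$. The function $\im f_0(x+i\eta)/\eta=s\sin2\eta/[\eta(\cosh2x-\cos2\eta)]$ has a negative $\eta$-derivative. At the bulk point this gives $\re f_0'(z_0)<\im f_0(z_0)/\im z_0=1$, so the implicit function theorem applies to Eq.~(\ref{Char}).

In case (b), $\mathcal U$ is the set $u\ge1/2$, $|\re z|\le\epsilon_0s$, $\eta\le1$, for a small constant $\epsilon_0$. With $z_0=i\pi/2+w$, Eq.~(\ref{Char}) reads $w+us\tanh w=z-i\pi/2$. It has a small solution, for which $-\im w\asymp1/s$ and $f_0'(z_0)=-s/\cosh^2w$. In particular $f_1^0(z)\to i\pi/2-z$ for bounded $z$.

In both cases the line $z_v=z_0-vf_0(z_0)$, $0\le v\le u$, with $\eta_v=\im z_v$, satisfies
\be
\label{CharBounds}
-\dot\eta_v\asymp1,\qquad \pi/2-\eta_v\ge c\,(v+1/s),\qquad |1-vf_0'(z_0)|\asymp1+v|f_0'(z_0)| .
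\ee
The next estimate uses the method of characteristics, as in Ref.~\cite{huang19}.

\smallskip
\textbf{Lemma 1.} \emph{For $(u,z)\in\mathcal U$, the bound $|f_u(z)-f_u^0(z)|\le(G\eta)^{-1/2}$ fails with probability at most $C\exp[-c(G\eta)^{1/3}]$.}

\emph{Proof.} We may take $G\eta$ larger than a large constant. Let $p_v=f_0'(z_0)/[1-vf_0'(z_0)]$, $\Delta_0=f_v(z_v)-f_0(z_0)$ and $\Delta_1=f_v'(z_v)-p_v$. Equation (\ref{Burgers}) gives
\be
\label{DeltaEq}
d\Delta_0=(p_v+\Delta_1)\Delta_0\,dv+dE_0,\qquad
d\Delta_1=(2p_v+\Delta_1)\Delta_1\,dv+\Delta_0f_v''(z_v)\,dv+dE_1 ,
\ee
where $dE_l$ is the $l$th $z$-derivative of the last two terms of Eq.~(\ref{Burgers}). Both $\Delta_l$ start from zero. We stop when $|\Delta_0|=(G\eta_v)^{-1/2}$ or $|\Delta_1|=\eta_v^{-1}(G\eta_v)^{-1/4}$.

Until then $\im f_v(z_v)\le C$, so that
\be
\rho_v\equiv G^{-1}\sum_i|c_i'|\le C/\eta_v+C/(v+1/s).
\ee
The drift of $E_l$ is at most $C\rho_v/(G\eta_v^{l+1})$. Its quadratic variation grows at rate at most $C\rho_v/(G^2\eta_v^{2l+2})$. Also $|f_v''|\le C\rho_v/\eta_v$. The second term of $\rho_v$ produces a logarithm only where $\eta_v\asymp1$, and this is absorbed by a small power of $G$. We apply the exponential martingale inequality at each dyadic value of $\eta_v$. With the stated probability, $|E_l|\le C\eta_v^{-l}(G\eta_v)^{-3/4}$ up to the stopping time.

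Now regard Eqs.~(\ref{DeltaEq}) as linear equations. We have $\int|\Delta_1|dv\le C$ and $\exp\int_v^{v'}p=[1-vf_0'(z_0)]/[1-v'f_0'(z_0)]$. By Eq.~(\ref{CharBounds}), the propagators from $v$ to $v'$ are bounded and have bounded variation in $v$. Integration by parts therefore yields
\be
|\Delta_0|\le C(G\eta_v)^{-3/4},\qquad |\Delta_1|\le C\eta_v^{-1}(G\eta_v)^{-1/3}.
\ee
Neither stopping condition is reached. $\square$
\smallskip

In case (b) we also need the characteristic polynomial, in a logarithmic variable. Define
\be
P(\tau)=\prod_{n=1}^N(1-e^\tau T_n/T),\qquad \nu_0=-Gf_1^0(x_0)\coth x_0 ,
\ee
so that $\nu_0/D\to2x_0-i\pi$.

\smallskip
\textbf{Lemma 2.} \emph{In case (b), for any fixed $c$ and $C$ there is a tight sequence of random variables $C_N$ such that, for all $\tau$ with $\re\tau\le C$ and $c/G\le\im\tau\le\pi$,}
\be
\label{LogP}
\Big|\ln|P(\tau)/P(i/D)|-\re(\nu_0\tau)\Big|\le C_N\Big[(1+G|\tau|)^{3/4}+G|\tau|\min(|\tau|,1)\Big].
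\ee

\emph{Proof.} Put $e^\tau=T\cosh^2z$, so that $\partial_z\ln P=-2Gf_1(z)$. Then $z=x+i\eta$ is bounded, $\eta\ge c/G$, and $|z-x_0|\asymp\min(|\tau|,1)$. Apply Lemma 1 on a grid of mesh $1/G$ in the region
\be
1\ge\eta\ge\eta_1(x),\qquad G\eta_1(x)=R+\sqrt{G|x-x_0|}.
\ee
There are $O(n^2)$ grid points at height $n/G$, so the total failure probability tends to zero as $R\to\infty$, uniformly in $N$. The inequality $|f_1'|\le C\im f_1/\eta$ extends the bound $f_1-f_1^0=O((G\eta)^{-1/2})$ to the whole region. For $\eta\ge1$ we have $|f_1|\le CG^{-1}\sum_nT_n\le C\im f_1(x_0+i)\le C$. For $\eta\le\eta_1$ we have $\im f_1\le C\eta_1/\eta$. Hence $\ln|P|$ changes by at most $CG\eta_1\ln(G\eta_1)$ along a vertical segment between the heights $c/G$ and $\eta_1$.

Integrate upward from the point corresponding to $\tau=i/D$ to a height of order $R/G+|z-x_0|$, then horizontally, then vertically to $z$. For small $|\tau|$, replacing $f_1$ by $f_1^0$ costs the first term on the right of Eq.~(\ref{LogP}), and linearizing in $\tau$ costs the second. For $|\tau|\ge c$ the integral is $O(G)$, which suffices. $\square$

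\section{Level statistics with complete channel control}
\label{SecGOE}

We use the following theorem of Landon, Sosoe and Yau (Theorem 2.2 of Ref.~\cite{landon19}), in a special range of parameters. Let $V$ be a real diagonal $K\times K$ matrix, with $\|V\|\le K^C$. Assume that $m_V(z)=K^{-1}\Tr(V-z)^{-1}$ satisfies $\im m_V\asymp1$ for $|\re z|\le K^{-0.1}$ and $K^{-0.98}\le\im z\le10$. Add a GOE matrix with off-diagonal variance $\delta'/K$, where $K^{-0.97}\le\delta'\le K^{-0.9}$. Then, at any $|E|\le K^{-0.1}/2$, the correlation functions converge to those of $\mathcal P[1]$. The unfolding uses the density $K\im m(E+i0)/\pi$, where $m(z)=m_V(z+\delta'm(z))$.

\smallskip
\textbf{Proposition 3.} \emph{In cases (a) and (b), the points $(2G/\pi)\im f_1^0(x_0)\,[x_i(1)-x_0]$ converge to $\mathcal P[1]$.}

\emph{Proof.} Let $\delta=G^{-0.95}$. We condition on the configuration at $u=1-\delta$, and count time from there. The symbol $\lesssim$ allows powers of $\ln G$, and all bounds hold with probability tending to one. By Lemma 1 and a union bound, the number of particles in each interval of length at least $G^{-0.99}$, well inside the range of $\mathcal U$, is asymptotically given by the density $(2G/\pi)\im f^0$.

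\emph{Discarding the closed eigenchannels.} Let $K$ be the number of positive $x_i$ below $10\ln N$ at this time. Then $K\asymp G\min(s,\ln N)$. Let $y_1,\dots,y_K$ solve Eq.~(\ref{SDE}) with these particles only, with the same $G$, initial positions and noise. For $0<x_i<x_j$, the force $\coth(x_i-x_j)+\coth(x_i+x_j)$ is negative. For any distinct positive $x_i,x_j$ its derivative in $x_j$ is positive. The noise cancels in $y_i-x_i$, so the comparison principle for cooperative differential equations gives $y_i\ge x_i$.

For any number of particles, It\^o's formula shows that the drift of $\sum T_i$ is $-[(\sum T_i)^2+\sum T_i^2]/G$. This decreases in each $T_i$. Hence the expectation of
\be
\sum_{i\le K}\big(\cosh^{-2}x_i-\cosh^{-2}y_i\big)+\sum_{i>K}\cosh^{-2}x_i
\ee
does not increase in time. All its terms are nonnegative, and it is initially at most $4N^{-19}$. We may therefore replace $x$ by $y$.

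\emph{Lifting to a matrix.} Let $W_1,W_2$ be independent real symmetric $K\times K$ Brownian motions, with entry variances $(1+\delta_{ij})/2G$ per unit time. Put $h(x)=\coth x-1/x$, and consider
\be
d\mathcal X=\begin{pmatrix}dW_1&dW_2\\ dW_2&-dW_1\end{pmatrix}+b(\mathcal X)\,du,\qquad
b(x)=\frac1{2G}\big[\Tr h(x-\mathcal X)+h(2x)\big].
\ee
The initial value is $\mathrm{diag}(X,-X)$, with $X=\mathrm{diag}(x_1,\dots,x_K)$. The function $b$ is odd, so the block form is preserved. By second-order perturbation theory, the noise alone produces Eq.~(\ref{SDE}) with $\coth x$ replaced by $1/x$, and $b$ supplies the difference. The eigenvalues of $\mathcal X$ thus have the law of $\pm y_i$.

We have $|h|\le1$. The expansion $h(x)=\sum_{n\ne0}(x-i\pi n)^{-1}$, summed symmetrically, shows that $h$ is Lipschitz in operator norm. Hence $\|\mathcal X_u-\mathcal X_0\|\lesssim\sqrt\delta$ for $u\le\delta$, and freezing the drift at its initial value $b_0(\mathcal X_0)$ causes an error $\lesssim\delta^{3/2}=o(1/G)$. We are left with
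\be
\label{Block}
\begin{pmatrix}V+W_1&W_2\\ W_2&-V-W_1\end{pmatrix},\qquad V=X+\delta\,b_0(X)\ge0,
\ee
with $W_1,W_2$ taken at time $\delta$. The map $x\mapsto x+\delta b_0(x)$ has displacement $\lesssim\delta$ and derivative $1+o(1)$. So $V$ obeys the same counting estimates as $X$.

\emph{Eliminating the second block.} For $|x-x_0|\le\sqrt\delta$, the number of eigenvalues of the matrix (\ref{Block}) above $x$ is the number of positive eigenvalues of $V+W_1-x+W_2(x+V+W_1)^{-1}W_2$. Up to an error $\lesssim\delta^{3/2}$, this matrix is $Y+Z-(x-x_0)$, where
\be
Y=V+W_1+b_1-x_0,\qquad Z=W_2(x_0+V)^{-1}W_2-b_1,\qquad b_1=\frac{\delta}{2G}\Tr(x_0+V)^{-1}.
\ee
Here $b_1\lesssim\delta$ and $\|Z\|\lesssim\delta$.

Let $\Pi$ project on the eigenvalues of $V$ within $r=G^{-1/5}$ of $x_0$. Its rank is at most $CGr$. For a unit vector $v$, the vector $W_2v$ is Gaussian with covariance $(\delta/2G)(1+vv^T)$. Thus, for $n\ge1$, $|v^TZv|\le C\delta(\sqrt{Kn}+n)/G$ outside probability $2e^{-n}$. A net in the range of $\Pi$ gives $\|\Pi Z\Pi\|\lesssim\delta\sqrt r$. As quadratic forms,
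\be
\pm Z\lesssim\delta\sqrt r+\delta r^{-1/2}(1-\Pi),\qquad 1-\Pi\le(V-x_0)^2/r^2\lesssim(Y^2+\delta)/r^2 .
\ee
It follows that $\pm Z\le G^{-1.04}+G^{-0.4}Y^2$. Since $\|Y\|\lesssim1$, the functions $y\pm G^{-0.4}y^2$ increase on the spectrum of $Y$. By the min-max principle, adding $Z$ moves each eigenvalue $y$ by at most $G^{-1.04}+G^{-0.4}y^2$. The local statistics are therefore those of $Y$ at zero.

\emph{Conclusion.} Multiply $V-x_0+W_1$ by $G/K$. This gives a matrix of the form quoted above, with $\delta'=\delta G/2K$. For $G^{-0.99}\le r\le K/G$, there are $\asymp Gr$ eigenvalues of $V$ within distance $r$ of any point close to $x_0$. This is the required bound on $\im m_V$. It also gives $|m_V|\lesssim1$. Hence $E+\delta'm$ is at height $\asymp\delta'$ and at distance $\lesssim\delta'$ from the origin. The counting estimates then identify the unfolding density, in the variable $x$, with $(2G/\pi)\im f_1^0(x_0)$ up to a factor $1+o(1)$. $\square$
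\smallskip

This proves hypothesis (ii) of Theorem 2 for the wire. Hypothesis (i) and Eq.~(\ref{GammaWire}) follow from Lemma 1, from $f_1^0(x_0)=z_0-x_0$, and from
\be
\frac1N\sum_n\frac{1}{1-T_n\cosh^2z}=1+\frac{f_1(z)}{s\tanh z}.
\ee

For the absorbing waveguide, the $\sqrt{\lambda_n}$ are the singular values of $W_1+iW_2$ at time one, with $K=N$ and $G=4a(N+1)$. They solve Eq.~(\ref{SDE}) with $\coth x$ replaced by $1/x$. The proofs of case (a) then apply with $c_i'=-c_i^2$, $|c_i'|=\im c_i/\eta$, $f_0=-s/z$ and $h=0$. No particles need to be discarded, since the matrix has bounded norm. The bulk is $0<x_0<2\sqrt s$, where $f_1^0(x_0)=-x_0/2+i\sqrt{s-x_0^2/4}$ and $s\to1/4a$. With $\lambda=z^2$ and $R=\lambda/(1+\lambda)$,
\be
\frac1N\sum_n\frac1{R_n-R}=(1+\lambda)+(1+\lambda)^2\,\frac{f_1(z)}{sz},
\ee
which gives Eq.~(\ref{GammaAbs}).

\section{Removing a fixed number of channels}
\label{SecFixed}

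Following Ref.~\cite{aizenman15}, we describe unfolded points $\zeta_j$ by $F(\zeta)=\sum_j(\zeta_j-\zeta)^{-1}$. This is a Herglotz function, that is, a holomorphic function with nonnegative imaginary part in the upper half-plane. We call a sequence of random Herglotz functions \emph{$\phi$-regular} if $F_N(i\eta)\to\phi$ in probability, when first $N\to\infty$ and then $\eta\to\infty$.

\smallskip
\textbf{Lemma 4.} \emph{Let $F_N$ be $\phi$-regular, and let its boundary measure converge in law to $\mu$. Then $F_N$ converges jointly with it, locally uniformly. The limit is a function of $\mu$, determined by $\phi$ and the law of $\mu$.}

\emph{Proof.} Herglotz functions that are bounded at one point form a normal family, so the sequence is tight. Any limit point has the form $a+b\zeta+\int[(x-\zeta)^{-1}-x/(1+x^2)]d\mu(x)$, and tends to $\phi$ in probability along $\zeta=i\eta$. This forces $b=0$. It also expresses $a$ as a limit in probability of functions of $\mu$. $\square$
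\smallskip

\emph{Proof of Theorem 2.} Removing a column takes a corner of the unitarily invariant matrix $A^\dagger A$. By Cramer's rule, its characteristic polynomial is multiplied, up to a constant, by
\be
F^w(\zeta)=\sum_j\frac{w_j}{\zeta_j-\zeta},
\ee
where the $w_j$ are independent unit exponentials, independent of the points. Hence $\tilde F=F-\partial_\zeta\ln F^w$. The same holds for a row, with $AA^\dagger$ in place of $A^\dagger A$. Invariance is preserved at each step. The boundedly many zero eigenvalues that distinguish the two matrices contribute $O(1/N)$ to $F$.

By (i), $F$ is $\phi$-regular with $\phi=\pi(\gamma+i)$. So is $F^w$, because $F^w(i\eta)$ has conditional mean $F(i\eta)$ and variance $\im F(i\eta)/\eta$. So is $\tilde F$, because $|\partial_\zeta\ln F^w|\le1/\im\zeta$. By Lemma 4, $\tilde F$ converges, and its limiting law is determined by $\gamma$ and by the limit of the original points. Iterating, the limit after $k$ steps exists and depends only on $k$ and $\gamma$. The limiting step is that of the $\beta=2$ bead process \cite{najnudel21}, applied here to $\beta=1$ initial data.

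It remains to compute one example. We use the rank-one step on the circle of Refs.~\cite{forrester06,metcalfe09}. Let $n$ be even, and let the ordered angles $\theta_1,\dots,\theta_n$ have density proportional to $\Delta(\theta)=\prod_{i<j}\sin[(\theta_j-\theta_i)/2]$. This is the circular orthogonal ensemble. Take $\hat w_j=w_j/\sum_lw_l$, and an independent $\alpha\in(0,\pi)$ with density $\propto e^{-n\gamma\alpha}\sin^{n-1}\alpha$. Define new angles $\vartheta_j\in(\theta_j,\theta_{j+1})$, with $\theta_{n+1}=\theta_1+2\pi$, by
\be
\label{Circle}
\cot\alpha+\sum_j\hat w_j\cot\frac{\theta_j-\theta}2
=\frac1{\sin\alpha}\prod_j\frac{\sin[(\vartheta_j-\theta)/2]}{\sin[(\theta_j-\theta)/2]} .
\ee
The prefactor, and the relation $2\alpha=\sum_j(\vartheta_j-\theta_j)$, follow from $\theta\to i\infty$.

Put $\zeta=n\theta/2\pi$ and $F=\pi\gamma+(\pi/n)\sum_j\cot[(\theta_j-\theta)/2]$. The standard bound $\langle|\sum_je^{il\theta_j}|^2\rangle\le2l$ shows that $F(i\eta)$ has mean $\phi$ and variance $O(\eta^{-2})$. Moreover $\cot\alpha\to\gamma$ and $n^{-1}\sum_lw_l\to1$ in probability. The previous argument thus applies, with $\pi$ times Eq.~(\ref{Circle}) in the role of $F^w$. The circular model has the limit we are looking for.

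Taking residues in Eq.~(\ref{Circle}) expresses $r_j=\hat w_j\sin\alpha$ as a product of sines, with $\partial r_j/\partial\vartheta_l=(r_j/2)\cot[(\vartheta_l-\theta_j)/2]$. The trigonometric Cauchy determinant then gives $dr\propto|\cos\alpha|\,[\Delta(\vartheta)/\Delta(\theta)]\,d\vartheta$. On the other hand, $dr=|\cos\alpha|\sin^{n-1}\alpha\,d\alpha\,d\hat w$. The transition density is therefore proportional to $e^{-n\gamma\alpha}\Delta(\vartheta)/\Delta(\theta)$ on interlacing configurations. With both sets of angles ordered in $[0,2\pi)$, it is proportional to
\be
\frac{\Delta(\vartheta)}{\Delta(\theta)}\det[\chi(\vartheta_l-\theta_j)],
\ee
where $\chi(\theta)=e^{-n\gamma\theta/2}$ on $(0,2\pi)$, extended antiperiodically. Indeed, without interlacing two rows or two columns are proportional. With interlacing, subtracting adjacent rows gives $(1+e^{-\pi n\gamma})^{n-1}e^{-n\gamma\alpha}$.

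At a half-integer frequency $j=nq/2$, the Fourier coefficient of $\chi$ is proportional to $1/(\gamma+iq)$. That of the antiperiodic sign function is proportional to $1/(iq)$. The integration formulas of Andr\'eief and de Bruijn now give the density after $k$ steps, up to a constant:
\be
\label{CircleJPD}
\det\big[e^{ij\vartheta_l}\big]_{|j|<n/2}\ \Pf\big[\epsilon(\vartheta_l-\vartheta_{l'})\big],\qquad
\epsilon(\theta)=\sum_j\epsilon_je^{ij\theta},\qquad \epsilon_j=\frac1{iq\,(q^2+\gamma^2)^k}.
\ee
A density of the form $\det[\varphi_j(\vartheta_l)]\Pf[\epsilon]$ has Pfaffian correlations \cite{rains00}. Their kernel is
\be
\sum_{j,l}(\mathcal M^{-1})_{lj}\begin{pmatrix}\varphi_j(\theta)\\ \epsilon\varphi_j(\theta)\end{pmatrix}\big(\varphi_l(\theta'),\ \epsilon\varphi_l(\theta')\big)-\begin{pmatrix}0&0\\0&\epsilon(\theta-\theta')\end{pmatrix},
\ee
where $\epsilon$ acts by convolution, $\mathcal M_{jl}=\int\varphi_j\,\epsilon\varphi_l$, and the reference measure is $d\theta/2\pi$. In our case $\mathcal M_{jl}=\epsilon_l\delta_{j+l,0}$. The off-diagonal entries are $\pm\sum_{|j|<n/2}e^{ij(\theta-\theta')}$. The diagonal entries are
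\be
-\sum_{|j|<n/2}\epsilon_j^{-1}e^{ij(\theta-\theta')},\qquad -\sum_{|j|>n/2}\epsilon_je^{ij(\theta-\theta')}.
\ee
Divided by $n$, these four entries are Riemann sums for $\pm S$, $I$ and $-J$. For $k\ge1$ they converge locally uniformly, which implies convergence of the point processes. $\square$

\section{Characteristic polynomials of a filtered random matrix}
\label{SecSchur}

In this section and the next, $\langle\cdots\rangle$ is the average over $U$ and $V$ at fixed $T_n$. Define
\be
\tilde P(\tau)=\prod_n\Big(1-\frac{e^\tau\tilde T_n}{m_1m_2T}\Big),\qquad
H(\tau,\omega)=\frac{P(\omega)/P(\tau)-1}{1-e^{\omega-\tau}},
\ee
and define $\tilde H$ in the same way from $\tilde P$. To a filter that keeps $M=mN$ channels and loses $k=N-M\ge1$, we associate the operator
\be
\label{OpA}
\mathcal AH(\tau,\omega)=\frac k{2\pi i}\int_0^\infty\!d\xi\oint d\xi'\,
\frac{\xi^{k-1}(1+\xi')^{N-1}}{(1+\xi)^N\,\xi'^{\,k+1}}\,
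H\big(\tau-\ln[m(1+\xi)],\ \omega-\ln[m(1+\xi')]\big).
\ee
The contour encircles $0$ within $\re\xi'\ge-1/2$. For $k=0$, $\mathcal A$ is the identity. The operators of the two filters are $\mathcal A_1$ and $\mathcal A_2$.

\smallskip
\textbf{Lemma 5.} \emph{For $0<|\im\tau|<\pi$, one has $\langle\tilde H\rangle=\mathcal A_1\mathcal A_2H$. Moreover, for such $\tau_1,\dots,\tau_n$,}
\be
\label{Giambelli}
\Big\langle\prod_{i=1}^n\frac{\tilde P(\omega_i)}{\tilde P(\tau_i)}\Big\rangle
\det\Big[\frac1{1-e^{\omega_j-\tau_i}}\Big]
=\det\Big[\frac{\langle\tilde P(\omega_j)/\tilde P(\tau_i)\rangle}{1-e^{\omega_j-\tau_i}}\Big].
\ee

\emph{Proof.} We use standard identities for Schur functions \cite{macdonald}. The Haar average of $s_\lambda(XUYU^\dagger)$ is $s_\lambda(X)s_\lambda(Y)/s_\lambda(1^N)$. Applying this twice, together with the hook-content formula, gives
\be
\label{Content}
\langle s_\lambda(\{\tilde T_n\})\rangle=s_\lambda(\{T_n\})\prod_{(i,j)\in\lambda}\frac{(M_1+j-i)(M_2+j-i)}{(N+j-i)^2}
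\ee
for partitions with at most $N$ rows. For small $|e^\tau|$, $H$ is the generating function of the hooks $(a|b)$:
\be
H=\sum_{a\ge0}\sum_{b=0}^{N-1}(-1)^bs_{(a|b)}(\{T_n/T\})\,e^{(a+1)\tau+b\omega}.
\ee
On the term $(a|b)$, the two integrals in Eq.~(\ref{OpA}) are a beta function and a binomial coefficient. They multiply this term by $m^{-a-b-1}\prod_{l=-b}^a(M+l)/(N+l)$. Comparison with Eq.~(\ref{Content}) proves the first claim.

By the Cauchy-Binet and Giambelli formulas, each minor of $[\tilde H(\tau_i,\omega_j)]$ is a series in Schur functions. The product in Eq.~(\ref{Content}) factorizes over the diagonal hooks of $\lambda$. Hence the average of each minor is the minor of the averages. Expanding the determinant of $(1-e^{\omega_j-\tau_i})^{-1}+\tilde H(\tau_i,\omega_j)$ in minors gives Eq.~(\ref{Giambelli}). This is the Giambelli compatibility of Ref.~\cite{borodin06}. Both identities extend by analytic continuation. $\square$
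\smallskip

We also need an invariant function. For complex $\nu=o(N)$, let $H_\nu=h_\nu(\omega-\tau)$, with $h_\nu(d)=(e^{\nu d}-1)/(1-e^d)$. This is holomorphic for $|\im d|<2\pi$. For $m\ge\kappa$ and $|\im(\omega-\tau)|<\pi$,
\be
\label{Invariant}
\mathcal AH_\nu=H_\nu .
\ee
To see this, put $\psi(v)=v^{N-1}h_\nu(\omega-\tau-\ln v)$ and $v=1/(1+\xi)$. Cauchy's formula turns Eq.~(\ref{OpA}) into $\int_0^1(1-v)^{k-1}\psi^{(k)}(v)\,dv/(k-1)!$. Since $\psi$ vanishes at zero to order larger than $k$, Taylor's formula shows that this equals $\psi(1)$.

\section{Filtering the transmission matrix of a diffusive wire}
\label{SecDiffusive}

We now prove Theorem 1. We first show that the limit exists and depends only on $T$ and $\Lambda$. Theorem 2 will then identify it. Put
\be
\sigma^2=\frac1{M_1}+\frac1{M_2}-\frac2N,\qquad \Lambda_N=\pi^2D^2\sigma^2 .
\ee
Proposition 3 covers $\sigma=0$, so we take $\sigma>0$.

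\emph{Reduction to one ratio.} In the variable $\zeta=D(e^\tau-1)$, the function $F_N=-\partial_\zeta\ln P$ is Herglotz. By Lemma 1 it is $(i\pi-2x_0)$-regular. By Proposition 3 and Lemma 4, it converges to a function $F$ whose law depends only on $T$. Passing to a subsequence and using the Skorokhod representation, we may fix the $T_n$ so that $F_N\to F$ and the constants $C_N$ of Lemma 2 stay bounded. The modulus $|P(\tau)|$ increases with $|\im\tau|\le\pi$, so Lemma 2 also bounds it from above near the real axis. By Vitali's theorem, $P(\zeta/D)/P(i/D)$ converges to an entire function $P_\infty$, determined by $F$ and without nonreal zeros.

Suppose that $\langle\tilde P(\zeta'/D)/\tilde P(\zeta/D)\rangle$ converges, locally uniformly for $\im\zeta>0$ and $\zeta'\in\mathbb C$. By conjugation and Eq.~(\ref{Giambelli}), all averaged products of ratios then converge. Coinciding arguments are reached by Cauchy's formula. With $\tilde F=-\partial_\zeta\ln\tilde P$, these products include all joint moments of the variables
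\be
\exp\Big[-2\int_v^{v'}\im\tilde F(x+i\eta)\,d\eta\Big]\in[0,1],\qquad 0<v<v',
\ee
each of which is the squared modulus of a ratio. The limiting mean tends to one as $v\to v'$, so $\im\tilde F$ is tight, by Harnack's inequality. Bounded variables are determined by their moments. Hence $\im\tilde F$ converges in law, and so does its boundary measure, which is the filtered point process. It therefore suffices to study $\langle\tilde H(\tau,\omega)\rangle$ for $\tau,\omega=O(1/G)$ and $\im\tau\ge c/G$.

\emph{Choice of contours.} Let $\nu=O(G)$, with $\im\nu\le0$. For each filter put $\xi_*=k/(M-\nu)$. Rotate the $\xi$-contour in Eq.~(\ref{OpA}) to the ray through $\xi_*$. The angle is $o(1)$, and the first argument of $H$ stays in the upper half-plane. For $\xi'$ take the circle of radius $|\xi_*|$, with any part to the left of $\re\xi'=-1/2$ replaced by a chord. Define
\be
\alpha=\ln\frac{1+\xi_*}{1+\xi},\qquad \alpha'=\ln\frac{1+\xi_*}{1+\xi'},\qquad \varphi(\xi)=k\ln\xi-(N-\nu)\ln(1+\xi).
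\ee
Let $\mu_i$ be the image under $(\alpha,\alpha')$ of the complex measure
\be
\label{Measure}
\frac k{2\pi i}\,e^{\varphi(\xi)-\varphi(\xi')}\frac{d\xi\,d\xi'}{\xi\,\xi'(1+\xi')}
\ee
for filter $i$. It is a unit mass at the origin if $k=0$. With $\mu=\mu_1*\mu_2$,
\be
\label{Tilted}
\mathcal A_1\mathcal A_2H(\tau,\omega)=\int e^{\nu(\alpha-\alpha')}H(\tau+\tau_*+\alpha,\ \omega+\tau_*+\alpha')\,d\mu ,
\ee
where
\be
\tau_*=\sum_{i=1,2}\ln\frac{1-\nu/M_i}{1-\nu/N}=-[1+o(1)]\,\sigma^2\nu .
\ee
The same formula holds for $H_\nu$. On these contours both arguments have real part at most $C$ and imaginary part in $(-\pi,\pi)$.

We claim that
\be
\label{Tail}
\int e^{c[\Psi(\alpha)+\Psi(\alpha')]}\,d|\mu|\le C,\qquad \Psi(\alpha)=\min\big(|\alpha|^2/\sigma^2,\ N|\alpha|\big).
\ee
It is enough to check this for one filter, where $\sigma^2\asymp k/N^2$. With $\xi=\xi_*e^v$,
\be
\label{Dphi}
\frac{d\varphi}{dv}=\frac{k(1-e^v)}{1+\xi_*e^v},\qquad \frac{d\alpha}{dv}=-\frac{\xi}{1+\xi}.
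\ee
On the ray, $\re[\varphi(\xi_*)-\varphi(\xi)]\ge ck\min(v^2,|v|)$. For $v\le1$ we have $|\alpha|\le C(k/N)\min(|v|,1)$. For $v\ge1$, the relation $d\varphi/d\alpha=(M-\nu)(1-e^{-v})$ shows that $\re[\varphi(\xi_*)-\varphi(\xi)]\ge cN|\alpha|$. On the arc $v$ is imaginary, with $|v|\le\pi$. There $\re[\varphi(\xi')-\varphi(\xi_*)]\ge ck|v|^2$ and $|\alpha'|\le C(k/N)|v|$. On the chord $|1+\xi'|=|\xi'|$ and $|\alpha'|\le C$, so that
\be
|e^{\varphi(\xi_*)-\varphi(\xi')}|\le e^{O(G)}|k/(N-\nu)|^N\le e^{-cN}.
\ee
Each of the two integrals is thus $O(k^{-1/2})$, even with the weight $e^{c\Psi}$. This proves Eq.~(\ref{Tail}).

\emph{Finite $\Lambda$.} Take $\nu=0$, so that $\tau_*=0$ and each $\mu_i$ has total mass one. Along a subsequence, $D^2(1/M_i-1/N)$ tends to some $\varsigma_i^2$. If $\varsigma_i=0$, the rescaled measure $\mu_i$ concentrates at the origin. Otherwise $k\to\infty$, because $G=o(N)$. Equation (\ref{Dphi}) then gives $\varphi\simeq\varphi(\xi_*)-kmv^2/2$ and $\alpha\simeq-(1-m)v$. By Laplace's method, the image of $\mu_i$ under $(D\alpha,D\alpha')$ tends to the law of $(\varsigma_iX,i\varsigma_iX')$, with $X,X'$ independent standard normal variables.

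By Lemma 2, the integrand of Eq.~(\ref{Tilted}) is at most $CGe^{CG(|\alpha|+|\alpha'|)}$. Near the removable singularity this follows from the maximum principle in $\omega$, on a circle of radius $O(1/G)$. Since $G\sigma$ is bounded and $G=o(N)$, Eq.~(\ref{Tail}) gives uniform integrability. Therefore
\be
\label{FiniteLimit}
\frac1D\big\langle\tilde H(\zeta/D,\zeta'/D)\big\rangle\to
\mathbb E_{X,X'}\,\frac{P_\infty(\zeta'+i\varsigma X')/P_\infty(\zeta+\varsigma X)-1}{\zeta+\varsigma X-\zeta'-i\varsigma X'},\qquad \varsigma^2=\frac{\Lambda}{\pi^2},
\ee
locally uniformly. This limit depends only on $F$ and $\Lambda$.

\emph{Infinite $\Lambda$.} Now $1/G\ll G\sigma^2\ll1$. For $|\nu-\nu_0|\le D$ we have $\im\tau_*\asymp|\tau_*|\asymp G\sigma^2$. Lemma 2 and the interior estimates for harmonic functions give
\be
\label{Derivs}
(\ln P)'=\nu_0+o(G),\qquad (\ln P)''=o(\sigma^{-2})
\ee
within distance $\im\tau_*/2$ of $\tau_*$. By Brouwer's theorem we can choose $\nu=\nu_0+o(G)$ such that $\nu=(\ln P)'(\tau_*)$. Put $\hat P(\tau)=e^{-\nu\tau}P(\tau)$. Whenever $\tau_*+\alpha$ lies in the domain of Lemma 2,
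\be
\label{Small}
\big|\ln|\hat P(\tau_*+\alpha)/\hat P(\tau_*)|\big|\le o(1)\,\Psi(\alpha),
\ee
uniformly in $\alpha$. For $|\alpha|\le\im\tau_*/2$ this follows from Eq.~(\ref{Derivs}). For larger $|\alpha|$ it follows from Eq.~(\ref{LogP}), because then $\Psi(\alpha)\ge cG|\alpha|\to\infty$, $G\sigma^2\to0$ and $G=o(N)$.

Subtracting the invariant function of Eq.~(\ref{Invariant}), we obtain
\be
\label{Remainder}
\langle\tilde H\rangle-H_\nu=e^{\nu(\omega-\tau)}\int\frac{\hat P(\omega+\tau_*+\alpha')/\hat P(\tau+\tau_*+\alpha)-1}{1-e^{d}}\,d\mu,
\qquad d=\omega-\tau+\alpha'-\alpha .
\ee
The prefactor is bounded. By Eq.~(\ref{Small}) and the maximum principle, the integrand is at most
\be
\label{Envelope}
C\,e^{o(1)\Psi(\alpha)}\,E(\alpha')\,\min\big(G,\ 1+1/|d|\big),\qquad
E(\alpha')=1+\sup_{|\omega'|\le C/G}\Big|\frac{\hat P(\omega'+\tau_*+\alpha')}{\hat P(\tau_*)}\Big| .
\ee
The measure (\ref{Measure}) is a product. We give each factor the weight $\sqrt k$, normalize it by $e^{\mp\varphi(\xi_*)}$, and take absolute values before convolving.

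The integral of $E$ over $\alpha'$ is bounded. Where $\im(\tau_*+\alpha')\ge0$, this follows from Eqs.~(\ref{Tail}) and (\ref{Small}), together with the monotonicity of $|P|$. For the other half, conjugate the variables $\xi'$ of both filters. This preserves the contours, the modulus of the kernel in Eq.~(\ref{OpA}), and $|P|$. The factor $e^{-\nu\alpha'}$ in $\hat P$ just converts the measure back to that kernel. The term of $E$ containing $\hat P$ therefore has comparable integrals over the two halves.

The measure in $\alpha$, weighted by $e^{o(1)\Psi(\alpha)}$, is also bounded. It gives mass $O(r/\sigma)+o(1)$ to every disc of radius $r$. Indeed, the filter with the larger $k$ has $k\to\infty$. Its density in $v$ is $O(\sqrt k)$, the part $v<-1$ has mass $o(1)$, and $|d\alpha/dv|\ge ck/N$ on the rest.

Choose $1/G\ll r\ll\sigma$, and treat $|d|\le r$ and $|d|>r$ separately in Eq.~(\ref{Envelope}). This shows that Eq.~(\ref{Remainder}) is $o(G)$. Multiplying by $1-e^{\omega-\tau}$ gives
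\be
\big\langle\tilde P(\zeta'/D)/\tilde P(\zeta/D)\big\rangle\to e^{(2x_0-i\pi)(\zeta'-\zeta)},
\ee
locally uniformly.

\emph{Identification of the limit.} After averaging over $F$, we have shown that all sequences satisfying the hypotheses of Theorem 1, with the same $T$ and $\Lambda$, have the same limit. We compute it along one convenient sequence. Take $L/\ell=l$, a large integer. By the solution of Eq.~(\ref{Char}) near $i\pi/2$, $T$ is a bulk point. Its parameter satisfies $\gamma_l^2\sim4l^2(1-T)/\pi^2$, and the local density in $\ln T$ is $D[1+o(1)]$ as $l\to\infty$. Remove $k_l$ input channels, where $k_l/\gamma_l^2\to\Lambda$, and take $k_l=0$ if $\Lambda=0$.

At fixed $l$, Theorem 2 gives the limit $\mathcal P[(1+q^2/\gamma_l^2)^{k_l}]$. Observing at $m_1T$ instead of $T$ only translates this stationary process. As $l\to\infty$, normalize $\Phi(1)=1$. The functions $I$ and $J$ then converge locally uniformly to those of $e^{\Lambda(q^2-1)}$, or to zero if $\Lambda=\infty$. Choosing $N=N_l$ large enough for each $l$ produces a sequence that satisfies the hypotheses of Theorem 1 and converges to $\mathcal P[e^{\Lambda q^2}]$.

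Finally, Eq.~(\ref{Asymptotics}) distinguishes every $0<\Lambda<\infty$ from both the GOE and the GUE. The last sentence of Theorem 1 follows by passing to subsequences along which $\Lambda_N$ converges. $\square$

\end{document}
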